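# The Worst-Case Length of Complex DNA Synthesis Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In complex DNA synthesis, the machine offers $w$ of the $q$ nucleotides in each cycle. We study how many cycles $k$ prescribed strands of length $n$ can require. When $w\nmid q$, every fixed synthesis sequence needs at least $\lceil q/w\rceil n$ cycles for some strand. We prove that in this case a sequence chosen for the given strands needs at most $qn/w+c\ln k$ cycles, where $0<c\le 5q^4$ depends only on $q$ and $w$. For fixed $q$ and $w$, this bound is attained up to $o(\ln k)$ when $k\to\infty$ and $\ln k=o(n)$. For $w=q-1$ we determine $c$ within a factor that tends to $2$ as $q$ grows, and for $(q,w)=(4,3)$ we show that $1.25<c<3.29$. For $3q/4<w<q$ and $\delta$ between an explicit threshold and $1$, we find, up to a polynomial factor, the fewest strands that force $(1+\delta)n$ cycles. In that range, uniformly random strands are essentially the worst case. Finally, for fixed $q$, we give a polynomial-time $q/w$-approximation for the shortest common complex supersequence.

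## I. Introduction

Writing is the slow and costly step of DNA-based data storage. Strands are grown in parallel, one cycle at a time, so the number of cycles is a natural measure of cost.

Moav, Gabrys, and Yaakobi [1] introduced *complex synthesis*, in which each cycle offers $w$ of the $q$ nucleotides and each strand may take one of them. They computed the maximal information rate and showed that a periodic sequence attains it. For $k$ prescribed strands of length $n$, they defined the shortest common complex supersequence (SCCS) and computed it in time exponential in $k$. They also proposed a greedy algorithm, with a stated bound of $\lceil kn/w\rceil$ cycles and approximation ratio $k/w$, and left further approximation algorithms to future work.

We ask how far this bound can be lowered. The $q$ constant strands need at least $qn/w$ cycles, and the set of all strands needs $\lceil q/w\rceil n$. These values agree if $w\mid q$, so the question is trivial in the classical model $w=1$. Otherwise they differ by a linear amount. For DNA with $w=3$, they are $4n/3$ and $2n$.

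Let $T(n,k)$ be the largest SCCS length of at most $k$ strands of length $n$. Our results are the following.

1. If $w\nmid q$, there is a constant $0<c_{q,w}\le5q^4$ such that $T(n,k)\le qn/w+c_{q,w}\ln k$ for all $n$ and $k$. The second term is asymptotically exact when $k\to\infty$ and $\ln k=o(n)$ (Theorem 3). For $q\ge3$, we have $q/2-1<c_{q,q-1}\le q+3$ (Theorem 5).
2. Let $3q/4<w<q$, let $\beta=1-w/q$, and let $\delta$ lie between an explicit $\delta_0$ and $1$. The smallest set of strands that needs at least $(1+\delta)n$ cycles has size $e^{nD(\delta\|\beta)}$, up to a factor $O(qn^2)$, where $D$ is the binary relative entropy (Theorem 4).
3. For fixed $q$, the SCCS can be approximated within $q/w$ in polynomial time, for any number of strands (Theorem 6).

Independent random cycles and a union bound would give $qn/w+O(\sqrt{n\log k})$. To remove $n$ from the second term, we shuffle each block of $q$ cycles of the periodic sequence. A constant strand then advances exactly $w$ letters per block. We show that a strand whose progress fluctuates advances strictly more than $w$ letters on average, and this gain pays for the fluctuation.

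**Table I.** Results for $w=q-1$.

| $q$ | $q/w$ | Bounds on $c_{q,w}$ | Lengths covered by Theorem 4 |
|---|---|---|---|
| 4 | $4/3$ | $[1.25,\ 3.29]$ | none |
| 8 | $8/7$ | $[3.06,\ 11]$ | $11n/9$ to $2n$ |
| 16 | $16/15$ | $[7.03,\ 19]$ | $53n/49$ to $2n$ |
| 64 | $64/63$ | $[31,\ 67]$ | $977n/961$ to $2n$ |

For instance, with $q=4$ and $w=3$, any million strands of length $200$ can be synthesized in $312$ cycles. Four strands may already need $267$, and the periodic sequence spends $400$ cycles on a single unfavorable strand.

Section II gives the definitions and reviews earlier work. Section III establishes the logarithmic term, Section IV treats exponentially many strands, and Section V sharpens the constants for $w=q-1$. Section VI presents the approximation algorithm.

## II. Definitions and Problem Statement

### A. Definitions and Preliminaries

Throughout, $1\le w<q$ and $\Sigma_q=\{0,\ldots,q-1\}$. We use the terminology of [1].

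**Definition 1.** A *complex symbol* is a $w$-subset of $\Sigma_q$, and a *complex sequence* is a sequence of complex symbols. A strand $\mathbf x\in\Sigma_q^n$ is a *sub-instance* of $(\psi_1,\psi_2,\ldots)$ if there are indices $t_1<\cdots<t_n$ with $x_i\in\psi_{t_i}$ for all $i$. A *pool* $\mathcal X$ is a finite nonempty set of strands. An SCCS of $\mathcal X$ is a shortest complex sequence having every strand of $\mathcal X$ as a sub-instance. Its length is denoted by $L(\mathcal X)$.

Strands are always synthesized greedily: a strand takes its next letter in the first cycle that offers it. This process completes the strand exactly when it is a sub-instance. An unfinished strand is *delayed* in a cycle that does not offer its next letter.

The *periodic complex sequence* has $i$-th symbol $\{(i-1)w,\ldots,iw-1\}\bmod q$. Every letter lies in exactly $w$ of its first $q$ symbols.

**Example 1.** For the alphabet $\{A,C,G,T\}$ and $w=3$, the periodic sequence repeats
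$$\{A,C,G\},\ \{T,A,C\},\ \{G,T,A\},\ \{C,G,T\}.$$
The strand $TCTC\cdots$ is delayed at every letter and takes $2n$ cycles.

Write $\mathcal X\mathcal Y$ for the pool of all concatenations $\mathbf{xy}$ with $\mathbf x\in\mathcal X$ and $\mathbf y\in\mathcal Y$. Let $\mathcal K_n=\{\sigma^n:\sigma\in\Sigma_q\}$.

**Lemma 1.** *For all pools, $L(\mathcal X\mathcal Y)=L(\mathcal X)+L(\mathcal Y)$. Moreover, $L(\mathcal K_n)\ge qn/w$ and $L(\Sigma_q^n)=\lceil q/w\rceil n$.*

*Proof.* Concatenating two optimal sequences gives $L(\mathcal X\mathcal Y)\le L(\mathcal X)+L(\mathcal Y)$. Conversely, take a sequence for $\mathcal X\mathcal Y$, and let $\mathbf x$ be a strand of $\mathcal X$ that it completes last. This takes at least $L(\mathcal X)$ cycles. Every $\mathbf{xy}$ is a sub-instance, so the remaining cycles synthesize all of $\mathcal Y$.

A sequence for $\mathcal K_n$ offers each letter at least $n$ times, which gives the second statement. The third follows from the first and $L(\Sigma_q)=\lceil q/w\rceil$. ∎

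We set $\beta=1-w/q$ and
$$D(\delta\|\beta)=\delta\ln\frac\delta\beta+(1-\delta)\ln\frac{1-\delta}{1-\beta}.$$

We use the Efron–Stein inequality in the following form [12, Theorem 3.1]. Let $f$ be a bounded function of independent random variables $U_1,\ldots,U_N$, and let $f_i$ be any bounded function of the variables other than $U_i$. Then $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$.

### B. Problem Statement

**Problem 1.** Determine
$$T(n,k)=\max\{L(\mathcal X):\mathcal X\subseteq\Sigma_q^n,\ 1\le|\mathcal X|\le k\}.$$

By Lemma 1, $T(n,k)=qn/w$ when $w\mid q$ and $k\ge q$. Sections III–V address the case $w\nmid q$.

**Problem 2.** Approximate $L(\mathcal X)$ in polynomial time when $q$ is fixed and the number of strands is unbounded.

### C. Previous Work

The closest work is [1]. Besides the greedy bound quoted above, its periodic sequence immediately gives $\lceil q/w\rceil n$ cycles and approximation ratio $\lceil q/w\rceil$.

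For $w=1$, Lenz et al. [2] determined the information rate. Random pools were studied by Jiang and Li [3], by Makarychev et al. [4], and, under run-length constraints, by Elishco and Huleihel [5]. Lemma 4 below adapts the union-bound argument of [4] to general $w$. Recent work on row constraints [6] and on deletion-correcting codes [7] also concerns $w=1$.

Theorem 1 is related to the shifting strategy in card guessing [8]. Clifton et al. [9] computed the limiting mean length of the longest prefix of $1,2,3,\ldots$ that is a subsequence of a random multiset permutation. We need a lower bound on such a mean for every word, with cards that carry overlapping sets of letters.

Algorithm 1 uses the standard method of pessimistic estimators [10]. The Markov chain in Section IV is a version of the classical Bernoulli–Laplace urn [11].

## III. The Worst-Case Length

### A. Shuffled Blocks

**Definition 2.** A *deck* $\mathcal F$ is a finite collection of distinguishable *cards*, each carrying a subset of $\Sigma_q$. For a word $\mathbf u$, let $p_{\mathcal F}(\mathbf u)$ be the probability that $\mathbf u$ is a sub-instance of a uniformly random ordering of $\mathcal F$. The *influence* of a card $\psi$ is
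$$I_\psi(\mathbf u)=p_{\mathcal F}(\mathbf u)-p_{\mathcal F-\psi}(\mathbf u).$$

Deleting a fixed card from a uniform ordering leaves a uniform ordering of the other cards. Hence $I_\psi(\mathbf u)$ is the probability that $\mathbf u$ is a sub-instance with $\psi$ but not without it. In particular, removing cards never increases $p_{\mathcal F}(\mathbf u)$.

**Lemma 2.** *Let $\mathcal F$ have $N\ge1$ cards, and let $p=p_{\mathcal F}(\mathbf u)$.*

*(a) Permuting the letters of $\mathbf u$ does not change $p$.*

*(b) For every letter $\sigma$, we have $p-p_{\mathcal F}(\mathbf u\sigma)\ge p(1-p)/N$.*

*(c) If the card $\psi$ contains a letter of $\mathbf u$, then $I_\psi(\mathbf u)\ge p(1-p)/N^2$.*

*Proof.* (a) An ordering has $\mathbf u=(u_1,\ldots,u_j)$ as a sub-instance exactly when it factors as $B_1\cdots B_jB_{j+1}$, where for $i\le j$ the last card of $B_i$ is the only card of $B_i$ that contains $u_i$. This factorization is unique. Permuting $B_1,\ldots,B_j$ is therefore a bijection onto the orderings that synthesize the permuted word.

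(b) Order the cards by independent uniform labels in $[0,1]$. Let $f$ indicate that $\mathbf u$ is a sub-instance, and let $f_\psi$ indicate the same after $\psi$ is deleted. The Efron–Stein inequality gives $p(1-p)\le\sum_\psi I_\psi(\mathbf u)$.

Conditioning on the last card shows that $\frac1N\sum_\psi I_\psi(\mathbf u)$ is the probability that $\mathbf u$ is completed exactly in cycle $N$. On that event, $\mathbf u$ is a sub-instance and $\mathbf u\sigma$ is not.

(c) If $N=1$, then $p\in\{0,1\}$, so let $N\ge2$. By (a), applied to both $\mathcal F$ and $\mathcal F-\psi$, we may assume that $\mathbf u=\mathbf v\sigma$ with $\sigma\in\psi$. Put
$$p_0=p_{\mathcal F-\psi}(\mathbf u),\qquad p_1=p_{\mathcal F-\psi}(\mathbf v),\qquad I=p-p_0.$$
Suppose that $\psi$ comes last and the other cards synthesize $\mathbf v$ but not $\mathbf u$. Then $\mathbf u$ is a sub-instance with $\psi$ and not without it. Thus $p_1-p_0\le NI$.

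By (b) for the deck $\mathcal F-\psi$, it follows that $p_1(1-p_1)\le(N-1)NI$. Both $p$ and $p_1$ lie in $[p_0,p_0+NI]$, so
$$p(1-p)\le p_1(1-p_1)+|p-p_1|\le N^2I.\qquad∎$$

Let $\mathcal C$ be the deck of the first $q$ symbols of the periodic complex sequence. For an infinite word $\mathbf x$, let $G=G(\mathbf x)$ be the number of its letters synthesized by a uniformly random ordering of $\mathcal C$.

**Theorem 1.** *For every $\mathbf x$, with $p_j=\Pr[G\ge j]$,*
$$\mathbb EG\ \ge\ w+\frac1{(w+2)q^2}\sum_{j=0}^qp_j(1-p_j).$$

*Proof.* Let $\mathbf u_j=(x_1,\ldots,x_j)$, so that $p_j=p_{\mathcal C}(\mathbf u_j)$. The empty word $\mathbf u_0$ is completed at time $0$. For $j,t\ge0$, let $E_{j,t}$ be the event that $\mathbf u_j$ is completed at some time $s\le q-t$ and the next $t$ cards avoid $x_{j+1}$. In every ordering, exactly one of these events occurs for each value of $s+t$ in $\{0,\ldots,q\}$. Hence
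$$\sum_{j,t}\Pr[E_{j,t}]=q+1.\tag{1}$$

Move those $t$ cards to the front, keeping their order. This maps $E_{j,t}$ bijectively onto the orderings whose first $t$ cards avoid $x_{j+1}$ and whose remaining cards synthesize $\mathbf u_j$. Therefore, for $0\le t\le q-w$,
$$\Pr[E_{j,t}]=\frac{\binom{q-w}t}{\binom qt}\ \mathbb E\,p_{\mathcal C-Q_{j,t}}(\mathbf u_j),\tag{2}$$
where $Q_{j,t}$ is a uniform $t$-subset of the $q-w$ cards that avoid $x_{j+1}$. For larger $t$ the event is empty.

Now shuffle $\mathcal C$ together with a joker that contains every letter. Let $Q_j$ be the set of cards that precede all $w+1$ cards containing $x_{j+1}$. Then
$$\Pr[|Q_j|=t]=\frac{\binom{q-w}t}{\binom{q+1}t}\cdot\frac{w+1}{q+1-t}=\frac{w+1}{q+1}\cdot\frac{\binom{q-w}t}{\binom qt}.$$
Given $|Q_j|=t$, the set $Q_j$ is distributed as $Q_{j,t}$. So (1) and (2) yield $\sum_j\mathbb E\,p_{\mathcal C-Q_j}(\mathbf u_j)=w+1$. Since $\sum_jp_j=\mathbb EG+1$, we obtain the identity
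$$\mathbb EG-w=\sum_{j=0}^q\mathbb E\big[p_{\mathcal C}(\mathbf u_j)-p_{\mathcal C-Q_j}(\mathbf u_j)\big].\tag{3}$$

Every difference in (3) is nonnegative. Suppose that some card $\psi$ avoids $x_{j+1}$ and contains a letter of $\mathbf u_j$. This card lies in $Q_j$ with probability $1/(w+2)$. By Lemma 2(c), the $j$-th term of (3) is then at least
$$\frac{I_\psi(\mathbf u_j)}{w+2}\ge\frac{p_j(1-p_j)}{(w+2)q^2}.$$
If there is no such card, every letter of $\mathbf u_j$ lies in the same $w$ cards as $x_{j+1}$. Then $p_j\in\{0,1\}$, and the required bound on the $j$-th term is trivial. ∎

**Example 2.** For $q=3$, $w=2$, and $\mathbf x=012\cdots$, we have $(p_0,p_1,p_2,p_3)=(1,1,\frac56,\frac13)$ and $\mathbb EG=2+\frac16$. The four terms of (3) are $0,0,\frac1{12},\frac1{12}$.

**Definition 3.** A number $y>1$ is *admissible* if $\mathbb E\,y^{\,w-G(\mathbf x)}\le1$ for every $\mathbf x$.

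**Lemma 3.** *The number $y=1+\frac1{2(w+2)q^3}$ is admissible.*

*Proof.* Put $\gamma=\frac1{(w+2)q^2}$, so that $y^q\le e^{\gamma/2}\le1+\gamma$. Let $G'$ be an independent copy of $G$. By Jensen's inequality and $\mathbb EG\ge w$,
$$\sum_jp_j(1-p_j)=\mathbb E(G'-G)_+\ge\mathbb E(w-G)_+.$$
Theorem 1 now gives
$$\mathbb E(G-w)_+\ge(1+\gamma)\,\mathbb E(w-G)_+\ge y^q\,\mathbb E(w-G)_+.$$
For integers $0\le i\le w$, we have $y^i-1\le i(y-1)y^w$. For integers $0\le i\le q-w$, we have $1-y^{-i}\ge i(y-1)y^{w-q}$. Hence
$$\mathbb E\,y^{w-G}-1\le(y-1)y^{w-q}\big(y^q\,\mathbb E(w-G)_+-\mathbb E(G-w)_+\big)\le0.\qquad∎$$

### B. The Logarithmic Term

**Algorithm 1.** *Input:* strands $\mathbf x_1,\ldots,\mathbf x_k$ and a rational admissible $y$. *Output:* a complex sequence that synthesizes them.

1. Extend each strand by infinitely many zeros. Let $i_j$ count the letters synthesized in the $j$-th extended strand, initially $0$.
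2. While some original strand is unfinished, append the ordering of $\mathcal C$ that minimizes the resulting value of $\Phi=\sum_jy^{-i_j}$, and update the counters.

**Theorem 2.** *On $k$ distinct strands of length at most $n$, Algorithm 1 uses at most $\frac qw(n+\log_yk)+q$ cycles. For fixed $q$ and $y$, it performs $O(kn)$ arithmetic operations on numbers of $O(n)$ bits.*

*Proof.* Apply admissibility to the remaining part of each strand. A random ordering multiplies $\Phi$ by at most $y^{-w}$ in expectation, so the best ordering does at least as well. After $b$ blocks, $\Phi\le ky^{-wb}$, and thus $i_j\ge wb-\log_yk$ for all $j$. The algorithm therefore stops within $\lceil(n+\log_yk)/w\rceil$ blocks. This number is $O(n)$, since $\log k=O(n)$. Each block examines $q!$ orderings and $q$ letters of each strand. ∎

Define
$$c_{q,w}=\sup_{n\ge1,\ k\ge2}\frac{T(n,k)-qn/w}{\ln k}.$$

**Theorem 3.** *Let $w\nmid q$. Then*
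$$0<\frac{\lceil q/w\rceil-q/w}{\ln q}\le c_{q,w}\le5q^4,$$
*and $c_{q,w}\le q/(w\ln y)$ for every admissible $y$. For all $n$ and $k$, we have $T(n,k)\le qn/w+c_{q,w}\ln k$. If $q,w$ are fixed, $k\to\infty$, and $\ln k=o(n)$, then*
$$T(n,k)=\frac qwn+(c_{q,w}-o(1))\ln k.$$

*Proof.* The pool $\Sigma_q$ gives the lower bound on $c_{q,w}$.

For the upper bound, let $\mathcal X$ attain $T(n,k)$. Its $b$-fold concatenation $\mathcal X^b$ has at most $k^b$ strands, of length $bn$. By Lemma 1 and Theorem 2,
$$b\,T(n,k)\le\frac qw(bn+b\log_yk)+q.$$
Dividing by $b$ and letting $b\to\infty$ gives $T(n,k)\le\frac qw(n+\log_yk)$. Hence $c_{q,w}\le q/(w\ln y)$. Take $y$ from Lemma 3 and use $1/\ln y\le1+1/(y-1)$. Since $w\ge2$,
$$c_{q,w}\le\frac qw\big(1+2(w+2)q^3\big)\le5q^4.$$
The bound on $T(n,k)$ now follows from the definition of $c_{q,w}$ and from $T(n,1)=n$.

Finally, fix $0<\varepsilon<c_{q,w}$. Choose $n_0$, $k_0\ge2$, and a pool $\mathcal X\subseteq\Sigma_q^{n_0}$ of at most $k_0$ strands with
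$$L(\mathcal X)\ge qn_0/w+(c_{q,w}-\varepsilon)\ln k_0.$$
Let $b=\lfloor\ln(k/q)/\ln k_0\rfloor$. Eventually $0\le bn_0\le n$. The pool $\mathcal X^b\mathcal K_{n-bn_0}$ has at most $k$ strands, of length $n$. By Lemma 1, it needs at least $qn/w+(c_{q,w}-\varepsilon)b\ln k_0$ cycles. As $b\ln k_0=\ln k-O(1)$ and $\varepsilon$ is arbitrary, the result follows. ∎

## IV. Exponentially Large Pools

### A. Random Pools

**Lemma 4.** *Let $\beta<\delta\le1$ with $\delta n$ an integer. Draw $k=\lceil2qn(n+1)e^{nD(\delta\|\beta)}\rceil$ independent uniform strands of length $n$. With probability at least $1-(2/e)^{2qn}$, they need at least $(1+\delta)n$ cycles.*

*Proof.* Fix a complex sequence of length $(1+\delta)n-1$, and extend it by the periodic sequence. Reveal a uniform strand letter by letter. The cycle in which a letter is first attempted is determined by the earlier letters, so the letter is delayed there with conditional probability $\beta$. The completion time is thus at least $n$ plus a $\mathrm{Bin}(n,\beta)$ variable. Moreover,
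$$\Pr[\mathrm{Bin}(n,\beta)=\delta n]=e^{-nD(\delta\|\beta)}\Pr[\mathrm{Bin}(n,\delta)=\delta n]\ge\frac{e^{-nD(\delta\|\beta)}}{n+1},$$
because $\delta n$ is a mode of $\mathrm{Bin}(n,\delta)$. The fixed sequence therefore synthesizes all $k$ strands with probability at most $e^{-2qn}$. There are at most $2^{2qn}$ such sequences, and a union bound completes the proof. ∎

Letting $n\to\infty$ shows that, for $w\nmid q$ and every rational $\delta\in(\beta,1]$,
$$c_{q,w}\ge\frac{\delta-\beta/(1-\beta)}{D(\delta\|\beta)}.\tag{4}$$

### B. A Matching Construction

Let $3q/4<w<q$. Put $r=q-w$, $a=\lfloor q/2\rfloor$, and
$$\theta_0=1-\frac{rq}{a(q-a)},\qquad\delta_0=\frac\beta{\beta+(1-\beta)\theta_0}.$$
Since $rq\le q(q-1)/4<a(q-a)$, we have $0<\theta_0<1$ and $\beta<\delta_0<1$. For even $q$, the threshold is $\delta_0=\beta/(1-2\beta)^2$.

We construct a random complex sequence for which a chosen exponential moment of the synthesis time is exactly the same for all strands.

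Fix $0<\theta\le\theta_0$ and put $z=(1-\theta)a(q-a)/q$, so that $r\le z\le a$. Let $Z$ be a random variable on $\{\lfloor z\rfloor,\lceil z\rceil\}$ with mean $z$. Start from a uniform $a$-subset $A_0$ of $\Sigma_q$. In cycle $t$, using fresh randomness, do the following.

1. Draw $Z$. Obtain $A_t$ by exchanging $Z$ uniformly chosen letters of $A_{t-1}$ with $Z$ uniformly chosen letters outside it.
2. Choose a uniform $r$-subset $R_t$ of $A_t\setminus A_{t-1}$, and offer $\Sigma_q\setminus R_t$.

We have $R_t\subseteq A_t$ and $R_{t+1}\cap A_t=\emptyset$. So no letter is omitted twice in a row, and each letter of a strand takes one or two cycles.

**Lemma 5.** *Let $S_n$ be the time at which this sequence completes a fixed strand $\mathbf x\in\Sigma_q^n$. Then*
$$\mathbb E\,\theta^{-(S_n-n)}=\Lambda^n,\qquad\text{where }\Lambda=1-\beta+\beta/\theta.$$

*Proof.* The process is invariant under permutations of $\Sigma_q$. Hence each $A_t$ is uniform, and for every letter $\sigma$ and every $a$-set $A$,
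$$\Pr[\sigma\in R_1\mid A_1=A]=\frac ra\mathbf 1_{\sigma\in A}.$$
For the same reason, $\Pr[\sigma\in A_1\mid A_2=A]$ equals $1-z/a$ if $\sigma\in A$, and $z/(q-a)$ otherwise. In both cases it equals $\theta\mathbf 1_{\sigma\in A}+(1-\theta)a/q$. Given $A_1$, the sets $R_1$ and $A_2$ are independent, so
$$\Pr[\sigma\in R_1\mid A_2=A]=\theta\,\frac ra\mathbf 1_{\sigma\in A}+(1-\theta)\beta.$$

Let $J=\mathbf 1_{\sigma\in R_1}$. The one-letter strand $\sigma$ is completed at time $1+J$. Adding the contributions of $J=0$ and $J=1$ gives
$$\binom qa\,\mathbb E\big[\theta^{-J}\mathbf 1_{A_{1+J}=A}\big]=\Big(1-\frac ra\mathbf 1_{\sigma\in A}\Big)+\Big(\frac ra\mathbf 1_{\sigma\in A}+\frac{1-\theta}\theta\beta\Big)=\Lambda.\tag{5}$$
The right-hand side depends on neither $\sigma$ nor $A$.

Let $S_i$ be the completion time of the first $i$ letters of $\mathbf x$. We claim that, for every $A$,
$$\mathbb E\big[\theta^{-(S_i-i)}\mathbf 1_{A_{S_i}=A}\big]=\Lambda^i\Big/\binom qa.$$
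This holds for $i=0$. Each $S_i$ is a stopping time, and the process after it depends on the past only through $A_{S_i}$. By the induction hypothesis, the weighted law of $A_{S_i}$ is $\Lambda^i$ times the uniform law. Applying (5) with $\sigma=x_{i+1}$ gives the claim for $i+1$. Summing over $A$ at $i=n$ proves the lemma. ∎

**Theorem 4.** *Let $3q/4<w<q$ and $\delta_0\le\delta\le1$, with $\delta n$ an integer. The least $k$ with $T(n,k)\ge(1+\delta)n$ satisfies*
$$e^{nD(\delta\|\beta)}\le k\le\big\lceil2qn(n+1)\,e^{nD(\delta\|\beta)}\big\rceil.$$

*Proof.* The upper bound is Lemma 4. For the lower bound, suppose that $k$ strands need at least $(1+\delta)n$ cycles. In every outcome of the random sequence, one of them has $S_n\ge(1+\delta)n$. Lemma 5, Markov's inequality, and a union bound give
$$1\le k\,(\theta^\delta\Lambda)^n\qquad\text{for all }0<\theta\le\theta_0.$$
If $\delta<1$, take $\theta=\frac{\beta(1-\delta)}{(1-\beta)\delta}$. This is at most $\theta_0$ because $\delta\ge\delta_0$. Then $\Lambda=\frac{1-\beta}{1-\delta}$ and $\theta^\delta\Lambda=e^{-D(\delta\|\beta)}$. If $\delta=1$, let $\theta\to0$, so that $\theta\Lambda\to\beta=e^{-D(1\|\beta)}$. ∎

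**Remark 1.** Some threshold is necessary. For $\beta<\delta\le\beta/(1-\beta)$, the $q$ constant strands already need $(1+\delta)n$ cycles, although $D(\delta\|\beta)>0$. The interval between $\beta/(1-\beta)$ and $\delta_0$, which neither argument covers, has length $O(\beta^2)$ as $\beta\to0$.

## V. Omitting One Nucleotide per Cycle

In this section $w=q-1$ and $q\ge3$. An ordering of $\mathcal C$ is now described by the order in which the $q$ letters are omitted. Let $Y=q-G$ be the number of delays of $\mathbf x$ in a shuffled block. Then $y$ is admissible exactly when $\mathbb E\,y^Y\le y$ for all $\mathbf x$.

Let $\pi=(\pi_1,\ldots,\pi_q)$ be a uniform permutation of $\Sigma_q$, viewed as a pile. In each cycle, draw the omitted letter from the top of the pile, except that right after a delay it is drawn from the bottom. The choice of end depends only on letters already drawn, so the resulting order is uniform.

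No two consecutive cycles are delays. Hence $x_i$, if it is reached, is first attempted in the cycle that omits $\pi_i$. With $H_j=|\{i\le j:\pi_i=x_i\}|$, it follows that $G\ge j$ exactly when $j+H_j\le q$. Equivalently,
$$\Pr[Y\ge d]=\Pr[H_{q-d+1}\ge d],\qquad1\le d\le q.\tag{6}$$

**Lemma 6.** *For $w=q-1$ and $q\ge3$, the number $y=1+1/q$ is admissible.*

*Proof.* We have $\mathbb E\,y^Y=1+(y-1)\sum_{d\ge1}y^{d-1}\Pr[Y\ge d]$. By (6), it suffices to prove
$$\sum_{d=1}^qy^{d-1}\Pr[H_{q-d+1}\ge d]\le1.\tag{7}$$

We may assume that $x_q$ occurs among $x_1,\ldots,x_{q-1}$. Indeed, only the term $d=1$ depends on $x_q$. If $x_q$ does not occur earlier, exchanging the letters $x_q$ and $x_1$ in $\pi$ maps the event $\{H_{q-1}=0,\ \pi_q=x_q\}$ injectively into $\{H_{q-1}=0,\ \pi_q=x_1\}$. So replacing $x_q$ by $x_1$ does not decrease that term.

We will show that, for $d\ge2$ and $1\le j\le q-1$,
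$$\Pr[H_{j+1}\ge d]\ge(1+1/q)\Pr[H_j\ge d].\tag{8}$$
Iterating (8) bounds the left-hand side of (7) by $\sum_d\Pr[H_q\ge d]=\mathbb EH_q=1$.

Let $\sigma=x_{j+1}$, and let $m_\tau$ be the multiplicity of the letter $\tau$ in $x_1,\ldots,x_j$. Put $g=j-m_\sigma$. Our assumption on $x_q$ gives $g\le q-2$. Let $\nu_h=\Pr[H_j=h\mid\pi_{j+1}=\sigma]$ and $\nu_{\ge d}=\sum_{h\ge d}\nu_h$. Then
$$\Pr[H_{j+1}\ge d]-\Pr[H_j\ge d]=\nu_{d-1}/q.$$
Swapping $\sigma$ from its position $i$ into position $j+1$ produces the conditional law, for every $i$. The swap lowers $H_j$ by one if $i\le j$ and $x_i=\sigma$, and does not lower it otherwise. Thus
$$\Pr[H_j\ge d]\le\frac{m_\sigma}q\nu_{d-1}+\nu_{\ge d}.$$
So (8) follows once we prove
$$\nu_{\ge d}\le(1-m_\sigma/q)\,\nu_{d-1}.\tag{9}$$

Condition on $\pi_{j+1}=\sigma$ from now on. Then $H_j\le g$, so we may assume $2\le d\le g$. Call a position $i\le j$ and its letter $\pi_i$ *matched* if $\pi_i=x_i$. Let $M(\pi)$ be the sum of $m_\tau$ over the matched letters, and let $\mu_h=\mathbb E[M\mathbf 1_{H_j=h}]$.

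Take $\pi$ with $h+1$ matches, and choose a matched letter $\tau$, in position $i$. Choose an unmatched position $i'\ne j+1$ that is not among the $m_\tau$ positions of $\tau$ in $x_1,\ldots,x_j$. There are $q-1-h-m_\tau$ choices of $i'$. Swapping positions $i$ and $i'$ gives a permutation $\pi'$ with exactly $h$ matches.

The swap can be recovered from $\pi'$ and $i$. The letter $x_i$ differs from $\sigma$ and is unmatched in $\pi'$, so there are at most $g-M(\pi')$ possible values of $i$. Counting the swaps in both ways gives
$$(h+1)(q-1-h)\,\nu_{h+1}-\mu_{h+1}\le g\nu_h-\mu_h.$$
Sum over $h=d-1,\ldots,g$. The $\mu$-terms telescope, and $\mu_{d-1}\ge\nu_{d-1}$, so
$$\sum_{h=d}^g\big(h(q-h)-g\big)\nu_h\le(g-1)\nu_{d-1}.$$
For $2\le h\le g\le q-2$, we have $h(q-h)-g\ge q-2$. Also, $g-1\le q-2-m_\sigma$. Hence $\nu_{\ge d}\le(1-\frac{m_\sigma}{q-2})\nu_{d-1}$, which implies (9). ∎

**Theorem 5.** *For $q\ge3$,*
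$$\frac{(q-1)^2}{2q}\le c_{q,q-1}\le q+3.$$

*Proof.* Theorem 3 and Lemma 6 give $c_{q,q-1}\le q(q+1)/(q-1)\le q+3$.

For the lower bound, $\beta=1/q\le1/3$, so $\delta=\beta(1+\beta)/(1-\beta)$ lies in $(\beta,1-\beta]$. On this interval, the second derivative of $D(\cdot\|\beta)$ is at most $1/(\beta(1-\beta))$. Thus
$$D(\delta\|\beta)\le\frac{(\delta-\beta)^2}{2\beta(1-\beta)}=\frac{2\beta^3}{(1-\beta)^3}.$$
The numerator in (4) is $\beta^2/(1-\beta)$, so $c_{q,q-1}\ge(1-\beta)^2/(2\beta)=(q-1)^2/(2q)$. ∎

For the DNA alphabet, the only width that does not divide $q$ is $w=3$. Here a direct count improves the constants.

**Corollary 1.** *For $q=4$ and $w=3$, we have $T(n,k)\le\frac43(n+\log_{3/2}k)$ and $1.25<c_{4,3}<3.29$.*

*Proof.* By (6), $Y\le2$. Hence $\mathbb E\,y^Y\le y$ is equivalent to $y\Pr[H_3\ge2]\le\Pr[H_4=0]$. If $x_1=x_2=x_3$, the left-hand side is zero.

Otherwise, exactly $4$ of the $24$ permutations have $H_3\ge2$. The number with $H_4=0$ is $6$, $8$, $8$, or $9$, according to whether the letter multiplicities in $x_1,\ldots,x_4$ are $(3,1)$, $(2,2)$, $(2,1,1)$, or $(1,1,1,1)$. So $y=3/2$ is admissible, and Theorem 3 gives both upper bounds. The lower bound is (4) with $\delta=3/7$. ∎

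## VI. Approximation Algorithm

The additive loss in Theorem 2 is only logarithmic in $k$. It can therefore be recovered by an exhaustive search over a short prefix.

**Theorem 6.** *Fix $q$ and $w$. There is a deterministic polynomial-time algorithm that, given any pool $\mathcal X$, possibly with strands of different lengths, synthesizes it in at most $\frac qwL(\mathcal X)$ cycles.*

*Proof.* Let $k=|\mathcal X|$, take $y$ from Lemma 3, and put
$$\ell=\left\lceil\frac{q\log_yk+qw}{q-w}\right\rceil.$$
Try every complex sequence of length at most $\ell$ as a prefix. Complete it by running Algorithm 1 on the remaining parts of the strands, and return the shortest result. Since $\ell=O(1+\log k)$, there are polynomially many prefixes.

If $L(\mathcal X)\le\ell$, an optimal sequence is found. Otherwise, one of the prefixes consists of the first $\ell$ symbols of an SCCS. After it, every strand has at most $L(\mathcal X)-\ell$ letters left. By Theorem 2, the resulting length is at most
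$$\ell+\frac qw\big(L(\mathcal X)-\ell+\log_yk\big)+q\le\frac qwL(\mathcal X).\qquad∎$$

The degree of the polynomial depends on $q$, so Algorithm 1 alone is the more practical choice.

**Remark 2.** Writing out each complex symbol as $w$ letters turns a $\rho$-approximation for the SCCS into a $w\rho$-approximation for the ordinary shortest common supersequence, since the SCCS is never the longer of the two. A ratio below $q/w$ would therefore improve on the classical ratio $q$ for that problem.

## VII. Conclusion and Future Work

We showed that when $w\nmid q$, the worst pool of $k$ strands exceeds $qn/w$ cycles by at most $c_{q,w}\ln k$, and that this is asymptotically exact for growing pools of subexponential size. For $3q/4<w<q$ and lengths between $(1+\delta_0)n$ and $2n$, we also found the smallest size of a pool that forces a given length, up to a polynomial factor.

We have not determined the exact value of $c_{q,w}$ for any pair with $w\nmid q$, and the general bound $5q^4$ is probably far from the truth. It would be interesting to know whether $y=w/(w-1)$ is admissible for all $w\ge2$, as it is for $(q,w)=(4,3)$. This would give $c_{q,w}\le q$. Another open question is whether Theorem 4 has an analog for $w\le3q/4$, which includes the DNA alphabet.
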